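# The Arithmetical Boundary of Set Driven Inductive Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Jain showed that strong monotonic machines can be made set-driven, provided the new machine need not be total. The difficulty in his setting comes from finite languages: for exact identification of infinite languages, set-drivenness costs nothing. We determine how far this principle extends to other criteria of success, namely those requiring all but finitely many conjectures to be acceptable for a recursively enumerable target.

If acceptability is a $\Pi_2$ relation, then every machine can be made rearrangement independent, and on infinite languages it can be made total and set-driven. This covers behaviourally correct identification with any fixed number of anomalies. For a $\Sigma_2$ relation the principle can fail, even on a uniformly recursive class of infinite languages and even for non-total machines. It also fails for a natural $\Sigma_3$ criterion: conjecturing a finite automaton for an infinite set almost contained in the target. For convex criteria, including this one, strong monotonic machines can still be made set-driven on infinite languages.

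## 1 Introduction

In Gold's model of learning [Gol67], a machine reads a listing of an unknown language and makes a conjecture after each datum. The order of the listing is arbitrary, so one may ask whether the machine has any use for it. A machine is *set-driven* [WC80] if its conjecture depends only on the set of data received. It is *rearrangement independent* [SR84, Ful90] if it may also use the length of its input.

Kinber and Stephan [KS95] asked whether strong monotonic machines [Jan90], whose conjectured languages can only grow, can be made set-driven. Jain [Jai97] proved that they can if the new machine may be non-total, and that in general they cannot if it must be total. He also recalled that, on infinite languages, every machine can be made set-driven. So the obstacle in his setting is that a finite language gives a set-driven machine too little time. The order of the data is itself worthless.

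Order has been shown to be dispensable for several criteria, each time by a separate argument:

- explanatory identification [SR84, Ful90];
- vacillatory identification [Cas99];
- behaviourally correct identification [CJKS06] (see also [KSS17]);
- generation in the limit [KM24], by Li, Han, Jiang and Gao [LHJG26].

The published examples known to us in which order is needed constrain the whole sequence of conjectures, for instance by monotonicity [LZ96, DK20]. This suggests a general law: if success only means being eventually right, in whatever sense, then order is of no use on infinite languages.

We show that this law holds up to an exact level of the arithmetical hierarchy. A criterion specifies which conjectures are acceptable for which targets, and a machine succeeds if almost all its conjectures on each text are acceptable. Our results are as follows.

1. For every $\Pi_2$ criterion, a machine can be made rearrangement independent on all the recursively enumerable (r.e.) languages it identifies. On the infinite ones it can be made total and set-driven (Theorem 6). This includes the criteria $\mathbf{TxtBC}^a$ of Case and Lynes [CL82] for finite $a$. We know of no earlier proof for $0<a<\infty$.
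2. There is a $\Sigma_2$ criterion for which this fails on a uniformly recursive class of infinite languages (Theorem 11). It fails even if the machine may be non-total and is told how often each datum has occurred.
3. Order is also needed for a natural task: eventually conjecturing only infinite regular sets that lie inside the target up to finitely many exceptions (Theorem 16). Without the exceptions the criterion is $\Pi_2$, and order is not needed.
4. For convex criteria of any complexity, including the one in item 3, total strong monotonic machines can be made set-driven on infinite languages (Theorem 19). For that criterion, the implication asked about by Kinber and Stephan therefore has content even without finite languages.

The proof of Theorem 6 follows a chain of least errors. This idea descends from the locking argument of Blum and Blum [BB75], and its closest use is in [LHJG26], where a suspected error is checked against the data. Here an error can be recognized only with the help of a grammar for the target, which the machine does not have. The new step is to run one search for every grammar, each starting where the previous one stopped, in such a way that the searches for wrong grammars settle down. The proof of Theorem 11 combines a chain–antichain argument with a device of Friedberg [Fri58].

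Section 2 gives the definitions, and Section 3 contains the results and their proofs.

## 2 Preliminaries

Recursion-theoretic notation follows [Rog67]. $N$ is the set of natural numbers, and $[m,n)=\{x\mid m\le x<n\}$. A *language* is a subset of $N$. $W_e$ is the r.e. language with grammar $e$, and $W_e^t$ is the finite part of it enumerated in $t$ steps. $K$ is the halting set, and $\triangle$ denotes symmetric difference. We write $\{i\}\times X$ for $\{\langle i,x\rangle\mid x\in X\}$. The letters $D,E,F$ range over finite sets. Finite objects are identified with their code numbers.

The letters $\rho,\sigma,\tau$ range over finite sequences of numbers and pause symbols $\#$. The length of $\sigma$ is $|\sigma|$, and $\mathrm{content}(\sigma)$ is the set of numbers occurring in it. We say that $\sigma$ is *over* $X$ if $\mathrm{content}(\sigma)\subseteq X$. A *text* for $L$ is an infinite sequence $T$ with content $L$, and $T[n]$ is its initial segment of length $n$. A *machine* is a partial recursive map from finite sequences to numbers, called conjectures.

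A *node* is a finite sequence of distinct numbers. Two nodes are *incomparable* if neither extends the other. A set of nodes is *chain-free* if it has no infinite subset that is linearly ordered by extension. We write $\mathrm{node}(\sigma)$ for the numbers in $\sigma$, listed in order of first occurrence. Along a text for an infinite language, $\mathrm{node}(T[n])$ lies in a given chain-free set for only finitely many $n$.

General criteria of success were already considered in [OSW86]. We use the following form.

**Definition 1** A *criterion* $\mathbf C$ is a relation "$h$ is acceptable for $L$" between conjectures and languages. It belongs to an arithmetical class $\Gamma$ if $\{(h,e)\mid h\text{ is acceptable for }W_e\}\in\Gamma$. It is *semantic* if it depends on $h$ only through $W_h$.

**Definition 2** $\mathbf M$ $\mathbf C$-*identifies* $L$ if, for every text $T$ for $L$ and all but finitely many $n$, $\mathbf M(T[n])$ is defined and acceptable for $L$. It $\mathbf C$-identifies a class if it $\mathbf C$-identifies each member.

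For example, $\mathbf{TxtBC}^a$ [CL82] accepts $h$ if $\mathrm{card}(W_h\triangle L)\le a$, and $\mathbf{TxtBC}^*$ accepts $h$ if $W_h\triangle L$ is finite.

**Definition 3** A machine is

1. *set-driven* if its output depends only on the content of its input;
2. *rearrangement independent* if its output depends only on the content and length of its input;
3. *permutation invariant* if its output is unchanged when its input is permuted.

Being undefined counts as an output here.

Each of these conditions implies the next. In the first two cases we write $\mathbf M(D)$ and $\mathbf M(D,t)$, where $D$ is the content and $t$ the length.

**Definition 4** A *locking set* for a set-driven machine $\mathbf M$ on $L$ is a finite $F\subseteq L$ such that $\mathbf M(D)$ is acceptable for $L$ whenever $F\subseteq D\subseteq L$.

A machine with a locking set on $L$ identifies $L$. The following standard lemma shows that, on infinite languages, all the notions of Definition 3 have the same power, whether or not machines must be total.

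**Lemma 5** *Fix a criterion $\mathbf C$ and a permutation invariant machine $\mathbf M$. There is a total set-driven machine $\mathbf M'$ that has a locking set on every infinite language $\mathbf C$-identified by $\mathbf M$.*

PROOF. Let $D^\diamond$ list each member of $D\cup\{\#\}$ exactly $\mathrm{card}(D)$ times. To compute $\mathbf M'(D)$, run $\mathbf M$ for $\mathrm{card}(D)$ steps on $E^\diamond$ for each initial segment $E$ of $D$. Output the result for the largest $E$ on which it halts, or $0$ if there is none.

Suppose $\mathbf M$ identifies an infinite language $L$. As in [BB75], there is a $\sigma$ over $L$ such that $\mathbf M$ is defined and acceptable on all extensions of $\sigma$ over $L$. Otherwise, by alternately passing to a failing extension and appending the next element of $L$, we would build a text with infinitely many failures.

Let $E_0$ be an initial segment of $L$ that contains $\mathrm{content}(\sigma)$ and has at least $|\sigma|$ elements. If $E_0\subseteq E\subseteq L$, then $E^\diamond$ is a permutation of an extension of $\sigma$, so $\mathbf M(E^\diamond)$ is acceptable. Hence any finite $F$ with $E_0\subseteq F\subseteq L$, whose cardinality is at least the running time of $\mathbf M$ on $E_0^\diamond$, is a locking set for $\mathbf M'$. ∎

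The lemma also holds for non-computable learners. For them, take $\mathbf M'(D)=\mathbf M(D^\diamond)$ wherever this is defined, and any value elsewhere.

## 3 Results

### 3.1 Set-driven identification under $\Pi_2$ criteria

**Theorem 6** *Let $\mathbf C$ be a $\Pi_2$ criterion and $\mathbf M$ a machine.*

*(a) There is a total rearrangement independent machine that $\mathbf C$-identifies every r.e. language $\mathbf C$-identified by $\mathbf M$.*

*(b) There is a total set-driven machine that $\mathbf C$-identifies every infinite r.e. language $\mathbf C$-identified by $\mathbf M$.*

PROOF. Part (b) follows from (a) and Lemma 5.

For (a), we may assume that $\mathbf M$ is total. Indeed, on input $\sigma$ we can output the conjecture for the longest initial segment on which $\mathbf M$ halts within $|\sigma|$ steps, or $0$ if there is none. Since $\mathbf C$ is $\Pi_2$, there is a recursive predicate $R$ such that

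$$\mathbf M(\tau)\text{ is not acceptable for }W_e\iff(\exists u)(\forall s)\,R(\tau,e,u,s).$$

For a set $X$ and bounds $b,t\le\infty$, define a sequence $\mathrm{Chain}(\rho,e,X,b,t)=(\rho_0,\rho_1,\dots)$ as follows. Let $\rho_0=\rho$. Given $\rho_k$, look for the least pair $(\tau,u)$ with code less than $b$ such that

(1) $\tau$ properly extends $\rho_k$, and $X\cap[0,k)\subseteq\mathrm{content}(\tau)\subseteq X$;

(2) $R(\tau,e,u,s)$ holds for all $s<t$.

If there is such a pair, let $\rho_{k+1}=\tau$. Otherwise the sequence ends at $\rho_k$. The sequence is finite when $b$ is finite, and it can be computed when $X$, $b$ and $t$ are all finite.

Begin $\mathbf M'(D,t)$

1. Let $\sigma_0$ be the empty sequence.
2. For $e=0,\dots,t-1$, let $b_e=\min(\{t\}\cup(D\triangle W_e^t))$, and let $\sigma_{e+1}$ be the last member of $\mathrm{Chain}(\sigma_e,e,D,b_e,t)$.
3. Let $\sigma$ be $\sigma_t$, followed by $\#$, followed by the elements of $D$ in increasing order. Output $\mathbf M(\sigma)$.

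End $\mathbf M'(D,t)$

This machine is total and rearrangement independent. Suppose $\mathbf M$ identifies an r.e. language $L$, and let $g$ be the least grammar for $L$.

Say that a statement about $(D,t)$ holds *eventually* if there are a finite $F\subseteq L$ and a $t_0$ such that it holds whenever $F\subseteq D\subseteq L$ and $t\ge t_0$. Finitely many statements that each hold eventually also hold together eventually. We use the following observation.

($*$) For fixed $e,k,\rho_k,\tau,u$, conditions (1) and (2) for $X=D$ and bound $t$ eventually have the same truth values as for $X=L$ and bound $\infty$.

**Claim 7** *For each $e\le g$, the sequence $\sigma_e$ is eventually constant.*

PROOF. This is clear for $e=0$. Let $e<g$, and suppose $\sigma_e$ is eventually equal to $\rho$. Since $W_e\ne L$, the bound $b_e$ is eventually equal to $x=\min(W_e\triangle L)$. Only finitely many pairs have code less than $x$. By ($*$), the chain computed for $e$ in step 2 is therefore eventually equal to the finite sequence $\mathrm{Chain}(\rho,e,L,x,\infty)$. So $\sigma_{e+1}$ is eventually constant. □

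**Claim 8** *Eventually $\mathbf M'(D,t)$ is acceptable for $L$.*

PROOF. Let $\rho$ be the eventual value of $\sigma_g$. It is over $L$. Consider

$$(\rho_0,\rho_1,\dots)=\mathrm{Chain}(\rho,g,L,\infty,\infty).$$

If this sequence were infinite, its union would be a text for $L$ by (1). By (2), $\mathbf M$ would make infinitely many unacceptable conjectures on that text. So the sequence ends at some $\rho_k$. It follows that

($**$) $\mathbf M(\tau)$ is acceptable for every proper extension $\tau$ of $\rho_k$ with $L\cap[0,k)\subseteq\mathrm{content}(\tau)\subseteq L$.

Since $W_g=L$, the bound $b_g$ eventually exceeds any given number. Apply ($*$) to the $k$ pairs chosen in the sequence above, and to the finitely many pairs below them. It shows that the chain computed for $g$ in step 2 eventually begins with $\rho_0,\dots,\rho_k$.

That chain may continue past $\rho_k$, and the searches for $e>g$ may behave arbitrarily, but they only extend the current sequence by data from $D$. Hence the sequence $\sigma$ in step 3 eventually is a proper extension of $\rho_k$ with content $D\supseteq L\cap[0,k)$. Now ($**$) applies. □

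On any text $T$ for $L$, a statement that holds eventually holds of $(\mathrm{content}(T[n]),n)$ for almost all $n$. So $\mathbf M'$ identifies $L$. ∎

**Corollary 9** *For each $a\in N$, every $\mathbf{TxtBC}^a$-identifiable class of r.e. languages is $\mathbf{TxtBC}^a$-identified by a total rearrangement independent machine. If its languages are infinite, the machine can be taken set-driven.*

PROOF. The condition $\mathrm{card}(W_h\triangle W_e)\le a$ says that among any $a+1$ distinct numbers, some $x$ satisfies $x\in W_h\leftrightarrow x\in W_e$. This is $\Pi_2$. ∎

Theorem 6 applies equally when omitted and added elements have separate finite bounds. It also applies when a conjecture must be a decision procedure for the target, a finite list containing a correct grammar, or a grammar for an infinite subset of the target.

**Remark 10** The $\Sigma_3$ criterion $\mathbf{TxtBC}^*$ is covered by a standard construction (compare [CJKS06]). Let $\mathbf M$ be total, and let $\Omega$ be the set of sequences over $D$ with code at most $t$. Let $\mathbf M'(D,t)$ enumerate $x$ if some $\rho\in\Omega$ has both of these properties:

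- $x\in W_{\mathbf M(\tau)}$ for every extension $\tau\in\Omega$ of $\rho$;
- every $\rho'\in\Omega$ with smaller code has an extension $\tau\in\Omega$ with $x\in W_{\mathbf M(\tau)}$.

Suppose $\mathbf M$ identifies $L$. Eventually $\Omega$ contains a fixed sequence all of whose extensions over $L$ give acceptable conjectures. It also contains, for each smaller sequence over $L$, an extension that gives an acceptable conjecture. Then $\mathbf M'(D,t)$ can err only at numbers where one of the finitely many acceptable conjectures made on $\Omega$ errs.

This construction combines more and more conjectures, so it gives no fixed bound on the number of anomalies.

### 3.2 Set-driven identification under $\Sigma_2$ criteria

Let $\mathcal L$ consist of the languages $\{i\}\times X$, where $i\in N$ and either $X=N$ or $X=N-[n,n')$ for some $n<n'$. This is a uniformly recursive class of infinite languages.

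**Theorem 11** *There is a semantic $\Sigma_2$ criterion $\mathbf C$ such that $\mathcal L$ is $\mathbf C$-identified by a total machine, but not by any permutation invariant machine, total or not.*

PROOF. The successful machine will report the order in which the data first appeared. For each $i$ we declare a chain-free set $B_i$ of such reports to be wrong. A single text meets $B_i$ only finitely often. We choose $B_i$ so that the $i$-th set-driven machine cannot avoid it.

Let $\mathbf M_0,\mathbf M_1,\dots$ be an effective list of all set-driven machines, total or not. Fix $i$. Let $P_k$ be the set of nodes $\nu$ such that, for some $D\supseteq[0,k)$, the conjecture $\mathbf M_i(\{i\}\times D)$ is defined and enumerates $\langle i,\nu\rangle$. These sets are uniformly r.e., and $P_0\supseteq P_1\supseteq\cdots$.

The following procedure uses the oracle $K$. It works in rounds and keeps a *level* $n$ and a *counter* $z>n$. Initially $n=0$ and $z=1$.

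Begin round

For $j=0,1,2,\dots$ do the following.

1. Ask whether $P_n$ contains a node of length at least $z$ with no entry in $[n,z)$.
   - If not, *abort* the round: increase both $n$ and $z$ by $1$ and start a new round.
   - If so, let $\beta_j$ be the first such node found. Increase $z$ so that it exceeds the length and all entries of $\beta_j$.
2. Ask whether $P_z$ contains a node extending $\beta_j$.
   - If not, put $\beta_j$ into $B_i$, set $n:=z$ and then $z:=z+1$, and start a new round.
   - If so, let $\gamma_j$ be the first such node found.

End round

In addition, if some round never ends, all the nodes $\gamma_j$ of that round belong to $B_i$.

**Claim 12** *$B_i$ is chain-free, and the relation "$\nu\in B_i$" is $\Pi_2$.*

PROOF. Consider $\beta_j$ and $\beta_{j'}$ from the same round, with $j<j'$. Let $z_j$ and $z_{j'}$ be the values of the counter when they were sought.

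The node $\beta_j$ has more than $n$ distinct entries, and none lies in $[n,z_j)$. So it has an entry in $[z_j,z_{j'})$. The node $\beta_{j'}$ is longer than $\beta_j$ and has no such entry. Thus the two are incomparable, and so are any extensions of them.

If some round never ends, $B_i$ is therefore the union of a finite set and a set of pairwise incomparable nodes.

Suppose instead that every round ends. When $\beta_j$ enters $B_i$, no node of $P_z$ extends it, and every node entering later lies in this $P_z$. So no member of $B_i$ is extended by a later member. In both cases $B_i$ is chain-free.

To test a node $\nu$, run the procedure until the end of an iteration at which $z>|\nu|$. This happens, because $z$ increases in every iteration. All nodes chosen afterwards are longer than $\nu$. There are three possibilities.

- $\nu$ has already been put into $B_i$.
- It has not, but it is a $\gamma_j$ of a round still in progress. Then $\nu\notin B_i$ if and only if that round ends.
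- Neither of these holds, and then $\nu\notin B_i$.

So the complement of $B_i$ is r.e. in $K$, uniformly in $i$. □

We must also force set-driven machines to report long nodes, so that rounds do not keep aborting. For this the criterion has to treat $N$ differently from certain sets whose first gap is arbitrarily late, while remaining $\Sigma_2$. We adapt the idea of [Fri58].

Call $n$ *special* if $n=\min(N-W_e)$ for some $e$ with $2e<n$. At most $m$ of the numbers $0,\dots,2m$ are special, so infinitely many numbers are not special. Also, $0$ is not special. Call a set $X$ *tame* if $X=N$ or $\min(N-X)$ is special.

The set $W_e$ is tame if and only if either $[0,2e+1)\subseteq W_e$, or some special $n\le 2e$ equals $\min(N-W_e)$. Indeed, in the first case any least gap of $W_e$ is special, as witnessed by $e$ itself. Hence "$W_e$ is tame" is $\Sigma_2$.

We now define $\mathbf C$. A conjecture $h$ is acceptable for $L$ if $W_h=\{\langle i,\nu\rangle\}$ for some $i$ and some node $\nu$ such that, with $X=\{x\mid\langle i,x\rangle\in L\}$, the node $\nu$ is over $X$ and at least one of the following holds:

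(a) $X$ is tame and $\nu\notin B_i$;

(b) there is an $x<|\nu|$ with $x\notin X$ and $x+1\in X$.

This criterion is semantic. By Claim 12 and the preceding paragraph, it is $\Sigma_2$. For a target $\{i\}\times X$, no conjecture $\{\langle i',\nu\rangle\}$ with $i'\ne i$ is acceptable, since the empty set satisfies neither (a) nor (b).

**Claim 13** *Some total machine $\mathbf C$-identifies $\mathcal L$.*

PROOF. The machine reads $i$ from the first datum. It conjectures $\{\langle i,\nu\rangle\}$, where $\nu$ lists the distinct second components of the data in order of first occurrence. Before the first datum it outputs $0$.

On a text for $\{i\}\times N$, condition (a) holds for almost all conjectures, because $B_i$ is chain-free. On a text for $\{i\}\times(N-[n,n'))$, condition (b) holds as soon as $|\nu|\ge n'$. □

**Claim 14** *No permutation invariant machine $\mathbf C$-identifies $\mathcal L$.*

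PROOF. Suppose one does. By Lemma 5, some $\mathbf M_i$ has a locking set on every member of $\mathcal L$. Consider the procedure for this $i$.

A round whose level $n$ is not special is never aborted. To see this, let $z$ be the current counter and let $X=N-[n,z)$. Choose $D$ with $[0,n)\subseteq D\subseteq X$ such that $\{i\}\times D$ is a locking set on $\{i\}\times X$. Since $X$ is not tame, the conjecture on this set satisfies (b). Its node lies in $P_n$, has no entry in $[n,z)$, and has length at least $z$. So the question in step 1 is answered positively.

It follows that $B_i$ meets every $P_k$:

- If a round never ends, its nodes $\gamma_j$ lie in sets $P_z$ with $z$ unbounded.
- If every round ends, the rounds cannot all be aborted from some point on, since the level would then reach a number that is not special. So $B_i$ receives nodes from sets $P_n$ with $n$ unbounded.

Choose $k$ so that $\{i\}\times[0,k)$ is a locking set on $\{i\}\times N$, and take $\nu\in P_k\cap B_i$. Some conjecture acceptable for $\{i\}\times N$ then enumerates $\langle i,\nu\rangle$. But for $X=N$ and this $\nu$, both (a) and (b) fail. This is a contradiction. □

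Claims 13 and 14 prove the theorem. ∎

**Corollary 15** *Let $\Gamma$ be one of the classes $\Sigma_n$, $\Pi_n$, $\Delta_n$ with $n\ge1$. The following are equivalent.*

*(i) For every criterion in $\Gamma$, each identifiable class of infinite r.e. languages is identified by a set-driven machine.*

*(ii) $\Gamma\subseteq\Pi_2$.*

*The equivalence holds whether or not set-driven machines must be total, and whether or not criteria must be semantic.*

PROOF. Each of these classes is either contained in $\Pi_2$ or contains $\Sigma_2$. Apply Theorems 6 and 11. ∎

### 3.3 Set-driven identification of regular almost-subsets

The criterion in Theorem 11 was built for its purpose. We next show that order is needed for a criterion that can be stated in advance.

Identify $N$ with the binary strings in length-lexicographic order, and read conjectures as deterministic finite automata. Under the criterion $\mathbf{AS}$, an automaton is acceptable for $L$ if it accepts an infinite set $A$ with $A-L$ finite. This is a $\Sigma_3$ criterion. Requiring $A\subseteq L$ instead gives a $\Pi_2$ criterion, to which Theorem 6 applies.

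**Theorem 16** *There is a total machine $\mathbf M$ with the following properties.*

*(a) No permutation invariant machine $\mathbf{AS}$-identifies all the r.e. languages that $\mathbf M$ $\mathbf{AS}$-identifies.*

*(b) No permutation invariant learner $\mathbf{AS}$-identifies all the languages, r.e. or not, that $\mathbf M$ $\mathbf{AS}$-identifies. This holds even if the learner is not computable and may conjecture arbitrary sets.*

PROOF. Number the nodes bijectively and effectively. If $\nu$ has number $k$, let $H_\nu$ be the set of strings beginning with $0^k1$. These sets are infinite, regular and pairwise disjoint. Let $\mathbf M(\sigma)$ be an automaton for $H_{\mathrm{node}(\sigma)}$.

We prove (a) first. By Lemma 5, it suffices to take a total set-driven machine $\mathbf M'$ and construct an infinite r.e. language $L$ that $\mathbf M$ identifies and on which $\mathbf M'$ has no locking set.

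Let $A_D$ be the set conjectured by $\mathbf M'$ on $D$. We may assume that every $A_D$ is infinite, since finite conjectures are never acceptable and can be effectively replaced by $N$.

The *pick* of $D$ is the least node $\nu$ such that $A_D\cap H_\nu$ is infinite, if there is one. Its existence is decidable and it can be computed. Indeed, only numbers $k$ below the number of states of the automaton need be tried, because the states reached on $0^k$ then repeat.

We decide membership in $L$ in increasing order. At each moment we have a *frame* $(z,E)$, where $E=L\cap[0,z)$ is the part already decided. There are two operations.

- To *fill* up to $z'$, put $[z,z')$ into $L$ and set $z:=z'$.
- To *serve* $D$, choose the least $x>z$ in $A_D$ subject to the following condition. If $D$ has a pick $\nu$, then $x\in H_\nu$. If it has none, then $x$ lies in no $H_\nu$ whose node has number at most $z$. Fill up to $x$, leave $x$ out of $L$, and set $z:=x+1$.

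The required $x$ always exists. Each serving adds at least one element to $L$.

We will arrange two properties.

(I) For every $k$, some $D$ with $L\cap[0,k)\subseteq D\subseteq L$ is served infinitely often.

(II) The nodes over $L$ that are the pick at infinitely many servings form a chain-free set.

These suffice. A set $D$ that is served infinitely often has $A_D-L$ infinite, so by (I) there is no locking set for $\mathbf M'$. If $\nu$ is the pick at only finitely many servings, then $H_\nu-L$ is finite. So by (II), $\mathbf M$ identifies $L$.

Call any pair $(z,E)$ with $E\subseteq[0,z)$ a frame. A set $D$ *fits* the frame if $D\cap[0,z)=E$. A node is *fresh* for the frame if its length exceeds $z$ and it has no entry in $[0,z)-E$. We consider two cases.

*Case 1: There is a frame $(z_0,E_0)$ such that no set fitting it has a fresh pick.*

Start from this frame. At stage $s$, let $D_s$ be the current set $E$, and serve $D_0,\dots,D_s$. Then $L$ is recursive and (I) holds. Every $D_s$ fits $(z_0,E_0)$, so any of their picks that is over $L$ has length at most $z_0$. This gives (II).

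*Case 2: For every frame, some set fitting it has a fresh pick.*

Start from the frame $(0,\emptyset)$ and work in rounds.

Begin round

Let $(n,E_0)$ be the current frame. For $j=0,1,2,\dots$ do the following.

1. Find a set $D$ that fits $(z,E_0)$ and whose pick $\beta_j$ is fresh for $(z,E_0)$. Fill beyond the elements of $D$, and beyond the length and entries of $\beta_j$.
2. Ask whether some set $D'$ fitting the current frame has a pick extending $\beta_j$.
   - If so, search for one and declare it *provisional*. Fill beyond its elements and beyond the number of steps that the search took.
   - If not, declare $D$ *permanent*. The round will end after step 3.
3. Serve every permanent set and every provisional set of this round.

End round

**Claim 17** *Properties (I) and (II) hold.*

PROOF. The filling ensures that all declared sets are subsets of $L$. The permanent sets are served infinitely often, as are the provisional sets of a round that never ends.

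A permanent set contains $L\cap[0,n)$, where $n$ belongs to its round. A provisional set contains $L\cap[0,z)$, where $z$ is the value at the start of step 2. So (I) holds whether there are infinitely many rounds or one round that never ends.

The lengths of the picks tend to infinity, so each node is the pick in only finitely many declarations. A node that is the pick at infinitely many servings is therefore the pick of a permanent set, or of a provisional set in a round that never ends.

Within one round the nodes $\beta_j$ are pairwise incomparable, as in Claim 12. Each has an entry at or above the value of $z$ at which it was sought, and the later ones are longer and omit that entry. So the picks of the provisional sets of a round are pairwise incomparable. If a round never ends, there are only finitely many permanent sets, and (II) follows.

Suppose every round ends. When $D$ becomes permanent, no set fitting the current frame has a pick extending the pick of $D$. All later permanent sets fit that frame. So none of the picks in question is extended by a later one, and (II) follows again. □

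**Claim 18** *$L$ is r.e.*

PROOF. Only the questions in step 2 are non-effective. Let $L_t$ be the language produced when each question is answered positively just if its search succeeds within $t$ steps. Step 1 still always terminates, by the hypothesis of Case 2. So the languages $L_t$ are uniformly recursive. We show that

$$L=\{x\mid(\exists t\ge x)\;x\in L_t\}.$$

Suppose $x\notin L$. Every successful search made before $x$ was left out took at most $x$ steps, because of the filling in step 2. So for each $t\ge x$, the construction of $L_t$ agrees with the true one up to that moment, and $x\notin L_t$.

Suppose $x\in L$. For large $t$, the two constructions agree until $x$ has been decided, so $x\in L_t$. □

This proves (a). For (b), use the non-computable form of Lemma 5 and carry out the same construction without regard to effectiveness. Claim 18 and the reference to search times are then dropped. ∎

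Part (b) contrasts with [LHJG26, Theorem 3.1]. That theorem makes every generator set-driven, on arbitrary infinite languages, when each output is a single new element of the target.

### 3.4 Set-driven identification by strong monotonic machines

Let each conjecture $h$ denote a language $[h]$, for example as a grammar or as an automaton. A total machine $\mathbf M$ is *strong monotonic* [Jan90] if $[\mathbf M(\sigma)]\subseteq[\mathbf M(\tau)]$ whenever $\tau$ extends $\sigma$.

Call a criterion *convex* if, whenever $[h]\subseteq[h']\subseteq[h'']$ and both $h$ and $h''$ are acceptable for $L$, so is $h'$. The criterion $\mathbf{AS}$ is convex.

**Theorem 19** *Let $\mathbf C$ be a convex criterion, of any complexity, and let $\mathbf M$ be a total strong monotonic machine. There is a total set-driven machine that $\mathbf C$-identifies every infinite language $\mathbf C$-identified by $\mathbf M$.*

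PROOF. Let $\sigma_D$ list $D$ in increasing order, and put $\mathbf M'(D)=\mathbf M(\sigma_D)$. Suppose $\mathbf M$ identifies an infinite language $L$. Applying this to the increasing text for $L$, we obtain an initial segment $F$ of $L$ such that $\mathbf M(\sigma_F)$ is acceptable.

Let $F\subseteq D\subseteq L$. Then $\sigma_D$ extends $\sigma_F$. It can also be continued to a text for $L$, so it has an extension $\tau$ with $\mathbf M(\tau)$ acceptable. Strong monotonicity gives

$$[\mathbf M(\sigma_F)]\subseteq[\mathbf M(\sigma_D)]\subseteq[\mathbf M(\tau)].$$

By convexity, $\mathbf M'(D)$ is acceptable. So $F$ is a locking set. ∎

Thus, under $\mathbf{AS}$, total strong monotonic machines can be made set-driven on infinite languages, although by Theorem 16 machines in general cannot.

## 4 Conclusion

We asked whether the order of the data can help a machine that need only be eventually right about an infinite r.e. language. It cannot if being right is a $\Pi_2$ property, and in particular it cannot for behaviourally correct identification with a fixed number of anomalies. It can for a $\Sigma_2$ property, and for the natural task of finding regular almost-subsets. In these cases the loss is not a matter of computing time, as it was in Jain's separation. Allowing the machine to diverge, or telling it the length and multiplicities of its input, does not repair it.

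Corollary 15 classifies the levels of the arithmetical hierarchy, not the individual criteria. Remark 10 shows that a particular criterion outside $\Pi_2$ may still make order dispensable, and we have no characterization of those that do. We also do not know whether Theorem 16(a) remains true when conjectures are arbitrary r.e. grammars instead of finite automata.
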